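# Convergence Orders of the Modified Levenberg-Marquardt Algorithm under a Source Condition in Place of an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan proved that the Levenberg-Marquardt algorithm with parameter $\mu_k\|F(x_k)\|$, where $\mu_k$ is updated by a trust region rule, converges quadratically under a local error bound. We study the same algorithm in Hilbert spaces, where the Jacobian may have nonclosed range and every local error bound may fail. We assume instead that the Jacobian and its adjoint satisfy Lipschitz estimates in the Hilbert scale generated by the Jacobian at a solution. A nontrivial kernel must be tangent to a manifold of solutions along which the scale does not change. If the initial error is small in the norm of order $S>1$, the iterates converge with R-order at least an explicit number $\rho(S)$, which equals the golden ratio for $S=3$ and increases to 2. This order is sharp. If the assumptions hold for all $S$, the initial error is smooth and the linear systems preserve smoothness, the Q-order is at least 2. The constants depend only on those in the assumptions and the algorithm, and not on the dimension or the smallest positive singular value. Fan's theorem is the case in which all norms of the scale coincide.

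*Key words:* Singular nonlinear equations, Levenberg-Marquardt method, Source condition, Hilbert scale, Order of convergence.

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, and let $F:X\to Y$ be continuously Fréchet differentiable. This paper concerns the speed with which the Levenberg-Marquardt method solves
$$F(x)=0. \tag{1.1}$$
We write $J(x)=F'(x)$ for the Jacobian, a superscript $T$ for the adjoint, and $X^*$ for the solution set. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the trial step of the method is
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Fast convergence near a singular solution $x^*$ is usually derived from the local error bound
$$\|F(x)\|\ge c\,\operatorname{dist}(x,X^*)\quad\text{for all $x$ near $x^*$}, \tag{1.3}$$
where $c>0$. For a Lipschitz Jacobian in $R^n$, papers [2] and [3] obtain quadratic convergence with $\lambda_k=\|F_k\|^2$ and with $\lambda_k=\|F_k\|^\delta$, $1\le\delta\le2$, respectively. Fan [1] takes $\lambda_k=\mu_k\|F_k\|$ and adjusts $\mu_k$ by a ratio test. Her Theorem 4.1 says that this globally convergent algorithm converges quadratically under (1.3). Later work gives a cubic two-step variant [4], complexity bounds [5, 6] and an extension to constraints [6], with local rates still based on (1.3). Papers [7, 8] weaken (1.3) to a Hölder error bound. Paper [9] uses a Hölder stability estimate in Hilbert spaces; see [10] for Banach spaces.

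Condition (1.3) forces $J(x^*)$ to have closed range. It therefore fails whenever $J(x^*)$ is compact of infinite rank, and the constant $c$ deteriorates when such a problem is discretized. The theory of the method for these ill-posed problems [11, 12] uses the tangential cone condition or related structural conditions, and reduces the residual or the parameter geometrically; see [13] for linear equations. We know of no result in this setting that gives the method an order greater than one. We obtain such a result by assuming smoothness of the initial error, in the following standard sense.

**Definition 1.1.** Let $A=J(x^*)$ be injective. A point $x$ satisfies a *source condition of order $S$* if $x-x^*=(A^TA)^{S/2}w$ for some $w\in X$.

For $S>1$, write $(S+1)/2=\ell+\theta$ with an integer $\ell$ and $0\le\theta<1$. Let $\rho(S)\in(1,2)$ be the positive root of
$$\rho^{-1}+\rho^{-2}+\dots+\rho^{-\ell}+\theta\rho^{-\ell-1}=1. \tag{1.4}$$
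Thus $\rho(2)\approx1.366$, $\rho(3)\approx1.618$, $\rho(5)\approx1.839$, and $\rho(S)\uparrow2$ as $S\to\infty$.

Suppose that $J$ and $J^T$ satisfy Lipschitz estimates in the norms associated with Definition 1.1. Our main result, Theorem 4.1, shows that the unchanged algorithm of [1] has R-order at least $\rho(S)$ when the starting point satisfies the source condition with small $w$. For infinitely smooth problems whose linear systems preserve smoothness, the Q-order is at least 2. The precise hypothesis, Assumption 4.1, also allows a manifold of solutions, and it follows from the hypotheses of [1]. It is strictly weaker: it holds for an autoconvolution equation that satisfies no local error bound with any modulus and no tangential cone condition.

In a fixed finite dimension, Assumption 4.1 still implies (1.3). The gain there is a region of convergence and an $O(\log\log(1/\varepsilon))$ iteration bound that do not involve $c$. Throughout, $F$ is evaluated exactly.

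Several ingredients come from earlier work. The use of a source condition to control Taylor remainders goes back to [14, 15]. Balancing the growth of a strong norm against the decay of a weak one is the principle of the Nash-Moser method [16]. The manifold structure of $X^*$ under (1.3) was found in [17]. The new observation is that, for $\lambda_k=\mu_k\|F_k\|$, the regularization error dominates all nonlinear terms in every norm of the scale.

Section 2 recalls the algorithm and introduces the scales. Section 3 bounds $\mu_k$ and proves global convergence. Section 4 contains the main theorem. Section 5 gives examples and shows that $\rho(S)$ cannot be increased.

## 2. The Algorithm and Hilbert Scales

The step (1.2) is the minimizer of
$$\psi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2. \tag{2.1}$$
Put
$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2.$$
The following is Algorithm 2.2 of [1] with zero stopping tolerance.

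**Algorithm 2.1.**

*Step 1.* Choose $x_1\in X$, $\mu_1>m>0$ and $0\le p_0\le p_1\le p_2<1$. Set $k=1$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise compute (1.2) with $\lambda_k=\mu_k\|F_k\|$.

*Step 3.* Let $r_k=Ared_k/Pred_k$. Put $x_{k+1}=x_k+d_k$ if $r_k>p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Put
$$\mu_{k+1}=\begin{cases}4\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{\mu_k/4,m\},& r_k>p_2.\end{cases}$$
Increase $k$ by one and return to Step 2.

Let $K$ be an injective self-adjoint operator on $X$ with $0\le K\le I$. Its *Hilbert scale* consists of the norms
$$\|h\|_s=\|K^{-s}h\|,\qquad s\in R.$$
For $s\ge0$, this norm is finite on the Hilbert space $X_s=K^sX$ and is taken to be infinite elsewhere. We put $X_\infty=\bigcap_{s\ge0} X_s$. An operator $K_Y$ of the same kind defines a scale $Y_s$, whose norms are also written $\|\cdot\|_s$. The algorithm uses neither $K$ nor $K_Y$.

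By the spectral theorem and Hölder's inequality, $\log\|h\|_s$ is nondecreasing and convex in $s$. In particular, for $s\ge1$,
$$\|h\|_{s-1}^2\le\|h\|_{s-2}\|h\|_s,\qquad \|h\|\,\|h\|_{s-1}\le\|h\|_{-1}\|h\|_s. \tag{2.2}$$
Closed balls of $Y_s$ are closed and convex in $Y$. Hence a uniform bound in $Y_s$ for a continuous function $[0,1]\to Y$ also bounds its integral.

## 3. Global Convergence

**Assumption 3.1.** $J$ is Lipschitz continuous on $X$ with constant $L_1$.

The next lemma is a form of the majorization property observed in [6].

**Lemma 3.1.** *Under Assumption 3.1, $m\le\mu_k\le\bar\mu:=\max\{\mu_1,8L_1/(1-p_2)\}$ for all $k$.*

*Proof.* From $\psi_k(d_k)\le\psi_k(0)$ we get $\lambda_k\|d_k\|^2\le Pred_k\le\|F_k\|^2$, so $\|d_k\|^2\le\|F_k\|/\mu_k$. Taylor's formula gives
$$|Ared_k-Pred_k|\le L_1\|F_k\|\|d_k\|^2+\tfrac14L_1^2\|d_k\|^4.$$
Therefore
$$|r_k-1|\le\frac{L_1}{\mu_k}\Big(1+\frac{L_1}{4\mu_k}\Big).$$
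If $\mu_k\ge2L_1/(1-p_2)$, then $r_k>p_2$ and $\mu_k$ is not increased. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold, let $\|J(x)\|\le L_2$ on $X$, and let $0\le p_0<p_1$. If Algorithm 2.1 does not stop, then $\|J_k^TF_k\|\to0$.*

*Proof.* Put $g_k=J_k^TF_k$. The sequence $\|F_k\|$ is nonincreasing, and the claim is clear if its limit is zero. Otherwise Lemma 3.1 gives $0<\lambda_-\le\lambda_k\le\lambda_+$, and
$$Pred_k\ge\psi_k(0)-\psi_k(d_k)\ge\|g_k\|^2/(L_2^2+\lambda_+).$$
Let $\mathcal I=\{k:r_k\ge p_1\}$. At most $\log_4(\bar\mu/m)$ consecutive indices lie outside $\mathcal I$. Since $p_1\sum_{k\in\mathcal I}Pred_k\le\|F_1\|^2$, we have $g_k\to0$ along $\mathcal I$. Finally, $\|d_k\|\le\|g_k\|/\lambda_-$ implies
$$\|g_{k+1}\|\le\big(1+(L_1\|F_1\|+L_2^2)/\lambda_-\big)\|g_k\|$$
for all $k$. Thus the whole sequence tends to zero. ∎

## 4. Local Convergence

Fix $x^*\in X^*$, scales on $X$ and $Y$, and a number $S>1$. Let $N=\ker J(x^*)$. For a solution $z$, let $P_z$ be the orthogonal projector onto $\ker J(z)$, and put
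$$K_z=(J(z)^TJ(z))^{1/2}+P_z.$$

**Assumption 4.1.** There are constants $b>0$ and $L\ge1$ with the following properties.

(i) There is a $C^1$ map $\varphi:\{v\in N:\|v\|<b\}\to X_S$, with values orthogonal to $N$ in $X$, such that $\varphi(0)=0$, $\varphi'(0)=0$ and
$$\|(\varphi'(v)-\varphi'(\tilde v))w\|_S\le L\|v-\tilde v\|\|w\|.$$
Each point $z(v)=x^*+v+\varphi(v)$ is a solution, and $\ker J(z(v))=z'(v)N$.

(ii) For each $z=z(v)$,
$$L^{-1}\|h\|_s\le\|K_z^{-s}h\|\le L\|h\|_s\qquad(-1\le s\le S), \tag{4.1}$$
$$\|J(z)h\|_s\le L\|h\|_{s-1},\qquad\|J(z)^Ty\|_s\le L\|y\|_{s-1}\qquad(1\le s\le S). \tag{4.2}$$

(iii) For each $z=z(v)$, $0\le s\le S$ and $e\in X_s$ with $\|e\|<b$, the operator $H=J(z+e)-J(z)$ satisfies, for $h\in X_s$ and $y\in Y_s$,
$$\|Hh\|_s\le L(\|e\|\|h\|_s+\|e\|_s\|h\|),\qquad \|H^Ty\|_s\le L(\|e\|\|y\|_s+\|e\|_s\|y\|). \tag{4.3}$$

**Remark 4.1.** If $A=J(x^*)$ is injective, then (i) is trivial. Condition (ii) is automatic if we take $K=(A^TA)^{1/2}/\|A\|$ and let $K_Y$ be $(AA^T)^{1/2}/\|A\|$ plus the projector onto $\ker A^T$. Only (iii) remains. It does not require $H$ to be smoothing, or to be dominated by $A$.

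We first show that the hypotheses of [1] are included. In $R^n$, the manifold property below is due to [17].

**Lemma 4.1.** *If $J$ is Lipschitz continuous near $x^*$ and (1.3) holds, then $J(x^*)$ has closed range, and Assumption 4.1 holds for every $S$ with $K=I$ and $K_Y=I$.*

*Proof.* Let $A=J(x^*)$ and $0\ne h\perp N$. Suppose that, along a sequence $\tau\downarrow0$, there are solutions $x^*+\tau h_\tau$ with $\|h_\tau-h\|<\|h\|/2$. Then $Ah_\tau\to0$. A weak accumulation point of $h_\tau$ therefore lies in $N$ and within $\|h\|/2$ of $h$, which is impossible. Thus $\operatorname{dist}(x^*+\tau h,X^*)\ge\tau\|h\|/2$ for small $\tau$, and (1.3) gives $\|Ah\|\ge c\|h\|/2$. Hence the range of $A$ is closed.

Let $Q$ be the orthogonal projector onto this range. By the implicit function theorem, the zeros of $QF$ near $x^*$ form a graph $z(v)=x^*+v+\varphi(v)$, where $\varphi(v)\perp N$, $\varphi(0)=0$, $\varphi'(0)=0$ and $\varphi'$ is Lipschitz continuous. The graph contains all solutions near $x^*$.

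Suppose that a point $x$ of the graph has $\delta=\operatorname{dist}(x,X^*)>0$. Choose a solution $\bar x$ with $\|x-\bar x\|\le2\delta$. As $x\to x^*$, both points lie on the graph, so $A(x-\bar x)=o(\delta)$ and
$$F(x)=F(x)-F(\bar x)=A(x-\bar x)+o(\delta)=o(\delta).$$
This contradicts (1.3). So the graph consists of solutions near $x^*$, and differentiation gives $z'(v)N\subset\ker J(z(v))$.

Every $h\in X$ has the form $z'(v)w+h'$ with $w\in N$ and $h'\perp N$. For small $v$,
$$\|J(z(v))h\|=\|J(z(v))h'\|\ge\tfrac c4\|h'\|\ge\tfrac c4\operatorname{dist}(h,z'(v)N).$$
This proves (i) and shows that $K_z$ and $K_z^{-1}$ are uniformly bounded, which gives (ii). Condition (iii) follows from the Lipschitz continuity of $J$. ∎

From now on Assumption 4.1 holds, and an upper bound $\bar\mu\ge m$ is fixed. Unless stated otherwise, $C$ and all smallness thresholds depend only on $S,b,L,m,\bar\mu,p_2$. Since $P_z$ commutes with $K_z$, and $K_z=I$ on $\ker J(z)$, (4.1) gives
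$$\|(I-P_z)h\|_s\le C\|h\|_s,\qquad\|P_zh\|_s\le C\|h\|\qquad(-1\le s\le S). \tag{4.4}$$

**Lemma 4.2.** *There are $b_1\in(0,b/2)$ and a 4-Lipschitz map $v(x)$ on $\|x-x^*\|\le b_1$, with $v(x^*)=0$, such that*
$$e(x):=x-z(v(x))\ \perp\ \ker J(z(v(x))).$$
*Moreover, $z(v(x))-x^*\in X_S$ and $\|e(x)\|_S\le C\|x-x^*\|_S$. If $\|e(x)\|_1$ is sufficiently small, then*
$$C^{-1}\|e(x)\|_{-1}\le\|F(x)\|\le C\|e(x)\|_{-1}. \tag{4.5}$$

*Proof.* The orthogonality condition is the fixed point equation
$$v=P_{x^*}(x-x^*)+\varphi'(v)^T(x-x^*-\varphi(v)).$$
We have $\|\varphi'(v)\|\le L\|v\|$ and $\|\varphi(v)\|_S\le L\|v\|^2/2$. For small $b_1$, the right side therefore maps the ball $\|v\|\le2b_1$ into itself, is $\frac12$-Lipschitz in $v$, and is 2-Lipschitz in $x$. The contraction principle gives $v(x)$. By (4.4),
$$\|z(v(x))-x^*\|_S\le C\|v(x)\|\le C\|x-x^*\|,$$
which proves the assertions about $X_S$.

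Write $e=e(x)$ and $z=x-e$. By orthogonality, $\|J(z)e\|=\|K_ze\|$, which is equivalent to $\|e\|_{-1}$ by (4.1). By (4.3) and (2.2),
$$\|F(x)-J(z)e\|\le L\|e\|^2\le L\|e\|_{-1}\|e\|_1.$$
This gives (4.5). ∎

The next two lemmas describe one iteration. In both, $e=e(x)$, $z=x-e$, and
$$\|x-x^*\|\le b_1/2,\quad e\in X_S,\quad 0<\|e\|_1\le\eta_0,\quad\lambda=\mu\|F(x)\|,\quad m\le\mu\le\bar\mu, \tag{4.6}$$
where $\eta_0\le1$ is sufficiently small. We write
$$A=J(z),\qquad J=J(x),\qquad H=J-A,\qquad h^\perp=(I-P_z)h.$$
By (4.5), $\lambda$ is equivalent to $\|e\|_{-1}$. Hence (2.2) gives, for $1\le s\le S$,
$$\|e\|^2\le C\lambda\|e\|_1,\qquad\|e\|\|e\|_{s-1}\le C\lambda\|e\|_s. \tag{4.7}$$
These two inequalities will absorb all nonlinear terms. Define
$$[h]_s=\|h^\perp\|_{s-2}+\lambda\|h\|_s.$$

**Lemma 4.3.** *Under (4.6), for $1\le s\le S$, the operator $B=J^TJ+\lambda I$ is an isomorphism of $X_s$, and every $h\in X_s$ satisfies*
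$$[h]_s\le C\Big(\|Bh\|_s+(\|e\|_{s-1}+\|e\|\|e\|_s)\|h\|+\|e\|_s\|Jh\|\Big). \tag{4.8}$$

*Proof.* For $0\le\tau\le1$, put $J_\tau=A+\tau H$ and $B_\tau=J_\tau^TJ_\tau+\lambda I$. By (4.2) and (4.3), the $B_\tau$ form a norm-continuous family of bounded operators on $X_s$.

The operator $B_0$ equals $\lambda I$ on $\ker A$ and $K_z^2+\lambda I$ on its orthogonal complement. By (4.1) and the spectral theorem, it is an isomorphism of $X_s$, and
$$[h]_s\le C\|B_0h\|_s. \tag{4.9}$$

We have $B_\tau-B_0=\tau A^TH+\tau H^TJ_\tau$. Estimates (4.2) and (4.3) give
$$\begin{aligned}
\|A^THh\|_s&\le C(\|e\|\|h\|_{s-1}+\|e\|_{s-1}\|h\|),\\
\|H^TJ_\tau h\|_s&\le C(\|e\|\|J_\tau h\|_s+\|e\|_s\|J_\tau h\|),\\
\|J_\tau h\|_s&\le C(\|h\|_{s-1}+\|e\|\|h\|_s+\|e\|_s\|h\|).
\end{aligned}$$
By (4.4), (2.2) and (4.7),
$$\begin{aligned}
\|e\|\|h\|_{s-1}&\le C\|e\|_1^{1/2}\big(\|h^\perp\|_{s-2}\cdot\lambda\|h^\perp\|_s\big)^{1/2}+C\|e\|\|h\|\\
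&\le C\eta_0^{1/2}[h]_s+C\|e\|_{s-1}\|h\|,
\end{aligned}$$
and $\|e\|^2\|h\|_s\le C\eta_0[h]_s$. Consequently,
$$\|(B_\tau-B_0)h\|_s\le C\eta_0^{1/2}[h]_s+C(\|e\|_{s-1}+\|e\|\|e\|_s)\|h\|+C\|e\|_s\|J_\tau h\|.$$
Insert this in (4.9). For small $\eta_0$, the first term is absorbed on the left. We obtain (4.8) with $B_\tau$ and $J_\tau$ in place of $B$ and $J$, uniformly in $\tau$.

Also $\|J_\tau h\|\le C\|h\|$ and $\lambda\|h\|\le\|B_\tau h\|\le\|B_\tau h\|_s$. Hence $\|h\|_s\le C'\|B_\tau h\|_s$, where $C'$ may depend on $x$ and $\lambda$ but not on $\tau$. Since $B_0$ is invertible on $X_s$, the method of continuity shows that $B_1=B$ is invertible on $X_s$. ∎

**Lemma 4.4.** *Under (4.6), let $d=-B^{-1}J^TF(x)$. Then $\|d\|\le C\|e\|$, the vector $e^+=e(x+d)$ is defined, and for $1\le s\le S$,*
$$\|e^+\|_s\le C\|e\|_s,\qquad\|e^+\|_{s-2}\le C\|e\|_{-1}\|e\|_s. \tag{4.10}$$
*The predicted reduction is positive, and the ratio of actual to predicted reduction exceeds $p_2$.*

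*Proof.* Put
$$R=Je-F(x)=He-\int_0^1(J(z+\tau e)-A)e\,d\tau.$$
By (4.3),
$$\|R\|_s\le C\|e\|\|e\|_s\qquad(0\le s\le S). \tag{4.11}$$
Comparing $d$ with $-e$ in (2.1), and using (4.7), we get
$$\|d\|^2\le\|e\|^2+\|R\|^2/\lambda\le C\|e\|^2.$$
In particular, $\|x+d-x^*\|\le b_1$ for small $\eta_0$.

Let $h=e+d$. Then
$$Bh=\lambda e+J^TR. \tag{4.12}$$
By (4.2), (4.3), (4.11) and (4.7), for $1\le s\le S$,
$$\|J^TR\|_s\le C(\|e\|\|e\|_{s-1}+\|e\|^2\|e\|_s)\le C\lambda\|e\|_s.$$
Since $B$ is injective on $X$, Lemma 4.3 shows that $h\in X_s$. Moreover, $\|h\|\le C\|e\|$ and
$$\|Jh\|\le\|F(x)+Jd\|+\|R\|\le\|F(x)\|+C\|e\|^2\le C\lambda.$$
Thus (4.8) and (4.7) yield
$$\|h^\perp\|_{s-2}+\lambda\|h\|_s\le C\lambda\|e\|_s. \tag{4.13}$$

We next move the base point. Let $v=v(x)$, $v^+=v(x+d)$ and $z^+=z(v^+)$. Write $P_zh=z'(v)w$ with $w\in N$. Then $\|w\|\le\|h\|\le C\|e\|$ and $\|v^+-v\|\le C\|e\|$. We have
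$$e^+=h+z-z^+=h^\perp+z'(v^+)(w+v-v^+)+\xi,$$
where
$$\xi=(\varphi'(v)-\varphi'(v^+))w+\varphi(v)-\varphi(v^+)-\varphi'(v^+)(v-v^+).$$
By Assumption 4.1(i), $\|\xi\|_S\le C\|e\|^2$. The projector $I-P_{z^+}$ fixes $e^+$ and annihilates $z'(v^+)N$, so
$$e^+=(I-P_{z^+})(h^\perp+\xi).$$
Now (4.10) follows from (4.4), (4.13) and (4.7).

Finally, (4.10) with $s=1$ and (4.5) give $\|F(x+d)\|\le C\|e\|_1\|F(x)\|$. From $F(x)+Jd=Ah^\perp+Hh-R$ and (4.13), we also get
$$\|F(x)+Jd\|\le C(\|h^\perp\|_{-1}+\|e\|^2)\le C\|e\|_1\|F(x)\|.$$
Both reductions therefore equal $(1+O(\eta_0^2))\|F(x)\|^2$. This proves the last assertion. ∎

We can now prove the main theorem.

**Theorem 4.1.** *Let Assumption 4.1 hold for some $S>1$, and let $\bar\mu\ge m$. There are positive constants $\eta,\kappa,C$, depending only on $S,b,L,m,\bar\mu,p_2$, with the following property. Suppose that at some iteration $j$ of Algorithm 2.1,*
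$$\mu_j\le\bar\mu,\qquad\|x_j-x^*\|_S\le\eta.$$
*Then all steps from iteration $j$ on are accepted. Either the algorithm stops at a solution $x_\infty$, in which case we continue the sequence as a constant, or $x_k$ converges to a solution $x_\infty$. Moreover:*

*(a) With $\rho(S)$ given by (1.4),*
$$\|x_{j+k}-x_\infty\|\le C\exp\big(-\kappa\rho(S)^k\big)\qquad(k\ge0).$$

*(b) Suppose also that Assumption 4.1 holds for all orders with the same scales, $b$ and $\varphi$, and that $x_j-x^*\in X_\infty$. Suppose that*
$$(J(x)^TJ(x)+\lambda I)^{-1}X_\infty\subset X_\infty \tag{4.14}$$
*whenever $\lambda>0$, $x-x^*\in X_\infty$ and $\|x-x^*\|<b$. Then the Q-order is at least two, that is,*
$$\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^p)\quad\text{for every }1<p<2.$$

*(c) If $K$ has a bounded inverse, in particular if $X=R^n$, then*
$$\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^2).$$

*The implied constants in (b) and (c) are not claimed to be uniform.*

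*Proof.* We may take $j=1$. All estimates below apply until the algorithm stops. By Lemma 4.4, it can stop only at a solution, so we write the proof for an infinite sequence. Put $e_k=e(x_k)$ and $\varepsilon_k=\|e_k\|_{-1}$. Let $D\ge2$ bound the constants in Lemma 4.4, and set
$$a=\frac{S+1}2,\qquad\alpha=\frac{S-1}{S+1},\qquad\gamma=\frac{2\log D}{a-1}.$$
Choose $0<q\le\exp(-\gamma)$ with $q^\alpha D^{1-\alpha}\le\frac12$. Then choose
$$0<\eta_1\le\min\{\eta_0,\ q/D,\ b_1/(8D),\ \exp(-\gamma-1)\}.$$
By Lemma 4.2, there is $\eta\le b_1/4$ for which the hypothesis implies $\|e_1\|_S\le\eta_1$.

We claim that, for all $k$,
$$\|x_k-x^*\|\le b_1/2,\quad\mu_k\le\bar\mu,\quad\varepsilon_k\le\eta_1q^{k-1},\quad\|e_k\|_S\le\eta_1D^{k-1}. \tag{4.15}$$
This holds for $k=1$. If it holds up to $k$, interpolation gives
$$\|e_i\|_1\le\varepsilon_i^\alpha\|e_i\|_S^{1-\alpha}\le\eta_12^{1-i}\qquad(i\le k). \tag{4.16}$$
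So Lemma 4.4 applies. The step is accepted, $\mu_{k+1}\le\mu_k$, $\|e_{k+1}\|_S\le D\|e_k\|_S$, and
$$\varepsilon_{k+1}\le D\varepsilon_k\|e_k\|_1\le q\varepsilon_k. \tag{4.17}$$
Also $\sum_{i\le k}\|d_i\|\le2D\eta_1\le b_1/4$. This proves (4.15) by induction. The steps are summable and $F_k\to0$, so $x_k$ converges to a solution $x_\infty$. By (4.5) and the boundedness of $J$ on $\|x-x^*\|\le b_1$,
$$C^{-1}\varepsilon_k\le\|x_k-x_\infty\|\le D\sum_{i\ge k}\|e_i\|. \tag{4.18}$$

(a) Recall that $a=\ell+\theta$, and let $k\ge\ell+1$. Applying the second inequality of (4.10) successively with $s=1,3,\dots,2\ell-1$ gives
$$\varepsilon_{k+1}\le D^\ell\varepsilon_k\cdots\varepsilon_{k-\ell+1}\|e_{k-\ell+1}\|_{2\ell-1}.$$
Since $2\ell-1=S-2\theta$, interpolation and (4.10) with $s=S$ give
$$\|e_{k-\ell+1}\|_{2\ell-1}\le\|e_{k-\ell+1}\|_{S-2}^\theta\|e_{k-\ell+1}\|_S^{1-\theta}\le D\varepsilon_{k-\ell}^\theta\|e_{k-\ell}\|_S.$$
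Put $\omega_0=\dots=\omega_{\ell-1}=1$ and $\omega_\ell=\theta$, so that $\sum\omega_i=a$. By (4.15),
$$\varepsilon_{k+1}\le D^k\prod_{i=0}^\ell\varepsilon_{k-i}^{\omega_i}.$$
For $y_k=\log(1/\varepsilon_k)-\gamma k$, this implies
$$y_{k+1}\ge\sum_{i=0}^\ell\omega_iy_{k-i}+k\log D-\gamma(a\ell+1).$$
The last two terms have a nonnegative sum when $k\ge k_0:=\lceil2(a\ell+1)/(a-1)\rceil$, and $k_0\ge\ell+1$.

By (4.15) and the choice of $q$ and $\eta_1$, we have $y_k\ge1$ for all $k$. Hence $y_k\ge\rho(S)^{k-k_0}$ for $k\le k_0$. By induction and (1.4), the same inequality holds for all $k$. Therefore
$$\varepsilon_k\le\exp(-\rho(S)^{k-k_0}). \tag{4.19}$$
By (2.2) and (4.16), $\|e_k\|^2\le2^{1-k}\varepsilon_k$. Now (a) follows from (4.18) and (4.19).

(b) If $e_k\in X_\infty$, the right side of (4.12) lies in $X_\infty$. So (4.14) and Lemma 4.2 show by induction that $e_k\in X_\infty$ for all $k$.

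Fix $S'>S$. Once $v(x)$ has been constructed, the preceding proofs impose no further condition on $b_1$. Hence Lemma 4.4 holds at order $S'$ with the same $b_1$ and new values of $\eta_0$ and $C$. By (4.16), it applies for all large $k$. Thus $\|e_k\|_{S'}\le\exp(O(k))$, and (4.19) gives $\|e_k\|_{S'}\le\varepsilon_k^{-o(1)}$. By interpolation,
$$\|e_k\|_1\le\varepsilon_k^{(S'-1)/(S'+1)-o(1)}.$$
Since $S'$ is arbitrary, for every $0<t<1$ we have $\|e_k\|_1\le\varepsilon_k^t$ for large $k$. Then (4.17) and (4.18) give
$$\|x_{k+1}-x_\infty\|=O(\varepsilon_{k+1}^t)=O(\varepsilon_k^{t(1+t)})=O(\|x_k-x_\infty\|^{t(1+t)}).$$
Taking $t$ close to 1 proves (b).

(c) All norms of the scale on $X$ are now equivalent. Thus (4.17) gives $\varepsilon_{k+1}=O(\varepsilon_k^2)$, and (4.18) shows that $\|x_k-x_\infty\|$ is equivalent to $\varepsilon_k$. ∎

Theorem 4.1 of [1] follows at once. Under Assumption 3.1 and (1.3), Lemmas 3.1 and 4.1 supply the hypotheses of part (c) as soon as $x^*$ is an accumulation point of the iterates.

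## 5. Examples and Sharpness

**Example 5.1.** Let $X=Y=\ell^2$. Let $x^*\in\ell^2$ have nonzero entries, with $\max_i|x_i^*|=|x_1^*|=1$, and put
$$F(x)=\big(x_i^2-(x_i^*)^2\big)_{i\ge1}.$$
Here subscripts denote coordinates. Up to normalization, this is the periodic autoconvolution equation for even functions, written in Fourier coefficients.

We have $J(x)=2\operatorname{diag}(x_i)$. For $K=K_Y=\operatorname{diag}(|x_i^*|)$,
$$\|(J(x^*+e)-J(x^*))h\|_s\le2\|e\|\|h\|_s.$$
All operators are diagonal, so Assumption 4.1 holds for every $S$, and (4.14) holds. Parts (a) and (b) of Theorem 4.1 apply, however fast the entries of $x^*$ decay.

No local error bound holds. Fix a small $\delta>0$, and choose a set $I$ of $n$ indices with $\sum_{i\in I}(x_i^*)^2\le1/n$. Replace the entries of $x^*$ in $I$ by $\delta/\sqrt n$. As $n\to\infty$, the resulting points satisfy
$$\|x-x^*\|\to\delta,\qquad\operatorname{dist}(x,X^*)\to\delta,\qquad\|F(x)\|\le\delta^2/\sqrt n+1/n\to0.$$

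If instead one entry of $x^*$ is replaced by zero, then $F(x)\ne0$, $J(x)^TF(x)=0$ and $J(x)(x^*-x)=0$. Such points accumulate at $x^*$. So the tangential cone condition
$$\|F(\tilde x)-F(x)-J(x)(\tilde x-x)\|\le\zeta\|F(\tilde x)-F(x)\|$$
fails near $x^*$ for every $\zeta<1$.

Now keep only the first $n$ coordinates. The constant in (1.3) is at most $2|x_n^*|$, and a stationary point that is not a solution lies at distance $|x_n^*|$ from $x^*$. The balls of convergence obtained from (1.3) therefore shrink to a point as $n\to\infty$. The constants $\eta,\kappa,C$ of Theorem 4.1(a) are independent of $n$, and so is the diameter of the ellipsoid $\|x-x^*\|_S\le\eta$.

**Example 5.2.** Let $X=Y=H^1$ on the circle, with norm $\|\Lambda h\|_{L^2}$, where $\Lambda=(1-\partial^2)^{1/2}$. Let $K=K_Y=\Lambda^{-\beta}$ with $\beta>0$, so that $X_s=H^{1+\beta s}$. For a smooth function $x^*$ without zeros, consider the Hammerstein equation of the first kind
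$$F(x)=K\big(x^2-(x^*)^2\big)=0.$$
Let $M_e$ denote multiplication by $e$; its adjoint in $H^1$ is $\Lambda^{-2}M_e\Lambda^2$. The Jacobian $A=2KM_{x^*}$ is compact and injective, so (1.3) fails.

Both $A$ and $A^T$ are isomorphisms from $H^\sigma$ to $H^{\sigma+\beta}$ for all real $\sigma$. This gives (4.2), and it gives (4.1) for even integers $s$. Interpolation gives (4.1) for all $s$.

For (4.3), let $\sigma=\beta s\ge0$ and $\langle i\rangle=(1+i^2)^{1/2}$. Let $i$ and $j$ be the frequencies of $e$ and of the argument. In the $H^{1+\sigma}$ norm, $M_e$ carries the Fourier weight
$$\langle i+j\rangle^{1+\sigma}\le C(\langle i\rangle^{1+\sigma}+\langle j\rangle^{1+\sigma}).$$
Young's inequality and $\|\hat e\|_{\ell^1}\le C\|e\|_{H^1}$ give the required estimate. The adjoint carries the weight $\langle i+j\rangle^{\sigma-1}\langle j\rangle^2$. Where $\langle j\rangle\le2\langle i+j\rangle$, the same argument applies. Elsewhere the weight is at most $C\langle i+j\rangle^{-1}\langle i\rangle^{1+\sigma}\langle j\rangle$, and we use the Cauchy-Schwarz inequality and $\sum_i\langle i\rangle^{-2}<\infty$.

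For smooth $x$, the operator $J(x)^TJ(x)$ maps $X_s$ into $X_{s+2}$. The identity $\lambda h=f-J(x)^TJ(x)h$ then proves (4.14) by induction. So Theorem 4.1(a) and (b) apply again.

Taking the direct product of either example with a singular system satisfying the hypotheses of Lemma 4.1 gives a problem covered by the theorem that has both a manifold of solutions and a Jacobian with nonclosed range.

The last result shows that the order $\rho(S)$ and the restriction $S>1$ are sharp, and that part (b) cannot be extended to $p=2$.

**Theorem 5.1.** *Let $X=Y=\ell^2$ and $F(x)=Ax$, where $A=K=K_Y=\operatorname{diag}(2^{-i})_{i\ge1}$. Then $x^*=0$ satisfies Assumption 4.1 for every $S$, and (4.14) holds. Apply Algorithm 2.1 with any admissible parameters.*

*(a) Let $S\ge1$, $\delta>0$ and $x_1=\delta(2^{-iS}/i)_{i\ge1}$, so that $\|x_1\|_S=\delta\pi/\sqrt6$. There is a constant $C$ such that, for all $k$,*
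$$\|x_k\|\ge\exp(-C\rho(S)^k)\ \text{ if }S>1,\qquad\|x_k\|\ge\exp(-Ck^2)\ \text{ if }S=1.$$

*(b) For every starting point with infinitely many nonzero entries, $\|x_{k+1}\|/\|x_k\|^2\to\infty$.*

*Proof.* The assertions about the assumptions are immediate. Since $F$ is linear, $r_k=1$ for all $k$. Thus $m\le\mu_k\le\mu_1$, the sequence $\lambda_k$ is nonincreasing, and
$$(x_{k+1})_i=(x_1)_i\prod_{j=1}^k\frac{\lambda_j}{4^{-i}+\lambda_j}. \tag{5.1}$$
By dominated convergence, $x_k\to0$, and hence $\lambda_k\to0$.

(a) Define $a,\ell,\theta$ and the weights $\omega_\nu$ as before, also for $S=1$. For large $k$, choose $i$ with $\lambda_{k-\ell}/4<4^{-i}\le\lambda_{k-\ell}$. The factors in (5.1) are at least $1/2$ for $j\le k-\ell$, and at least $\lambda_j/(2\lambda_{k-\ell})$ for $j>k-\ell$. Hence
$$\lambda_{k+1}\ge m2^{-i}(x_{k+1})_i\ge\frac{m\delta}{4^a\,2^k\,i}\prod_{\nu=0}^\ell\lambda_{k-\nu}^{\omega_\nu}. \tag{5.2}$$
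Put $u_k=\log(1/\lambda_k)$. From $\|F_{k+1}\|\ge\lambda_k\|F_k\|/(1+\lambda_1)$ we get $u_{k+1}\le2u_k+C$. Since $i\le1+u_{k-\ell}$, it follows that $\log i=O(k)$. So (5.2) gives, for large $k$,
$$u_{k+1}\le\sum_{\nu=0}^\ell\omega_\nu u_{k-\nu}+Ck.$$
For $S=1$ this reads $u_{k+1}\le u_k+Ck$, whence $u_k=O(k^2)$. For $S>1$, take $\gamma>C/(a-1)$. Then $y_k=u_k+\gamma k$ satisfies $y_{k+1}\le\sum_\nu\omega_\nu y_{k-\nu}$ for large $k$, and (1.4) gives $u_k=O(\rho(S)^k)$. The claim follows from $\|x_k\|\ge\|F_k\|\ge\lambda_k/\mu_1$.

(b) Given $i$, choose $i'>i$ with $(x_1)_{i'}\ne0$. By (5.1), $(x_k)_i/(x_k)_{i'}\to0$. Thus $x_k/\|x_k\|$ tends weakly to zero. Since $A$ is compact, $\sigma_k:=\|Ax_k\|/\|x_k\|\to0$. Jensen's inequality gives
$$\|x_{k+1}\|\|x_k\|\ge\lambda_k\langle x_k,(A^2+\lambda_kI)^{-1}x_k\rangle\ge\frac{\lambda_k\|x_k\|^2}{\sigma_k^2+\lambda_k}.$$
With $\lambda_k=\mu_k\sigma_k\|x_k\|$, we obtain
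$$\frac{\|x_{k+1}\|}{\|x_k\|^2}\ge\frac{m}{\sigma_k+\mu_1\|x_k\|}\to\infty.\qquad∎$$

For fixed $k$, the iterates of the $n$-dimensional truncations of this example converge to $x_k$ as $n\to\infty$. Hence $\rho(S)$ is also the best order in any bound for $R^n$ of the form in Theorem 4.1(a) with constants independent of $n$.
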